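# Bayesian Quickest Change-Point Detection with a Fixed Sampling Schedule: A Quadratic Price in Sampling Rights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Bayesian quickest change detection with a geometric change-point and a limited number of sampling rights. We compare an observer who times her observations adaptively with one who fixes all sampling times in advance. Both may use any randomized stopping rule, and both must meet the same false alarm level $\alpha\le1/2$. Two settings are treated. In the first, the distributions are arbitrary. We show that a fixed schedule with $N+\lfloor N^2/4\rfloor$ rights matches the optimal delay of $N$ adaptive rights, up to an absolute constant factor and an additive $O(N)$ slots. This number is exact for every $N$: with one right fewer, the loss is unbounded on a family of binary examples. In the second setting, the distributions are fixed with finite, positive Kullback–Leibler divergence, the change is rare, and $\alpha\to0$. We find the first-order delay of the best fixed schedule in three ranges of the budget. It descends a staircase of iterated logarithms of $1/\alpha$. As a consequence, for every such pair of distributions there is a regime in which quadratically many rights are necessary.

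## I. Introduction

In Bayesian quickest detection [1], the density of a sequence of observations switches from $f_0$ to $f_1$ at a geometric time. An observer seeks the stopping time of least average delay among those with false alarm probability at most $\alpha$. When every slot is observed, the asymptotic delay is well understood [2].

A battery-powered sensor cannot observe every slot. Geng, Bayraktar and Lai [3] modeled this by giving the observer $N$ sampling rights. Their optimal rule is adaptive: each sampling time is computed from the previous observations by dynamic programming. Their explicit delay bound for this problem [3, Prop. 2] comes instead from a uniform schedule that is fixed in advance. Fixed schedules are attractive, since wake-up times or medical tests often have to be booked beforehand. This raises two questions. How far can the uniform schedule be improved without feedback? And how many extra rights replace feedback?

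We first allow arbitrary distributions. Put
$$M_N=N+\lfloor N^2/4\rfloor .$$
For $\alpha\le 1/2$, we show that $M_N$ rights on a fixed schedule do as well as $N$ adaptive rights, up to an absolute constant factor and $O(N)$ slots. We then give binary distributions, depending on $\alpha$, for which $M_N-1$ rights lose an unbounded factor. The quadratic has a simple source. If about $m$ observations are needed to confirm a change, an adaptive observer can reserve $m$ rights and make $N-m$ checks with one right each. A fixed schedule pays for a confirmation at every check.

We next fix the distributions, with divergence $0<D<\infty$, and let the change be rare. Suppose the budget is asymptotic to $\beta_0|\log\alpha|/D$, where $k<\beta_0<k+1$ for an integer $k\ge1$. In units of the mean change time, the least delay of a fixed schedule is asymptotic to the $(k+1)$-fold logarithm of $1/\alpha$. For sufficiently rare changes, the adaptive delay is only of order $1/|\log\alpha|$.

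The closest earlier work is [3]. Its non-asymptotic theory concerns adaptive rules, and it gives no lower bound specific to fixed schedules. For a Wiener process, Bayraktar and Kravitz [4] treat finitely many adaptive observations and Dayanik [5] treats prescribed observation times. There an observation reveals the whole increment since the previous one, whereas here skipped data are lost. Dynamic sampling with controlled rates, average constraints or observation costs is studied in [6]–[10], and with a covertness constraint in [11]. In particular, [6] and [9] exhibit gains over constant-rate or fractional sampling. To our knowledge, no earlier work determines the gain over the best fixed schedule under a hard budget in the model of [3].

Several tools are borrowed. Lemma 1 is an elementary case of the inspection problem of Barlow, Hunter and Proschan [12]. The change of measure in Lemma 3 follows Lai [13]. Proposition 1 simulates one experiment by another, in the spirit of Blackwell [14]. The adaptive scheme of Proposition 3 combines repeated sequential tests [7], [9] with Keller's inspection density [15].

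Section II sets up the model. Sections III and IV treat arbitrary and fixed distributions, respectively. Section V evaluates the formulas in an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Model

Let $0<\rho<1$ and $P(\Lambda=t)=p_t=\rho(1-\rho)^{t-1}$ for $t\ge1$. This is the prior of [3] with no mass at zero. Given $\Lambda$, the variables $X_t$ are independent, with density $f_0$ for $t<\Lambda$ and $f_1$ for $t\ge\Lambda$. We write $P_\lambda$ for the law given $\Lambda=\lambda$, and $P_\infty$ for the law with no change.

A *strategy with $N$ rights* decides from past observations whether to observe $X_t$, and observes at most $N$ slots. It raises an alarm at a stopping time $\tau$, which need not be a sampling time. Independent randomization is allowed. The strategy has a *fixed schedule* if the slots it observes, until it stops, are those of a deterministic set of size at most $N$. Define
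$$\mathrm{ADD}=\mathbb E(\tau-\Lambda)^+,\qquad \mathrm{PFA}=P(\tau<\Lambda).$$
Let $\mathrm{ADD}^*(\alpha,N)$ be the infimum of ADD over strategies with $N$ rights and $\mathrm{PFA}\le\alpha$. Let $\mathrm{ADD}^\circ(\alpha,N)$ be the same infimum over fixed schedules.

Put $d=|\log(1-\rho)|$ and $L=|\log\alpha|$. We realize $\Lambda=\lceil\Theta/d\rceil$ with $\Theta$ exponential of mean one, and use the scaled delay $\Delta=\mathbb E(d\tau-\Theta)^+$. It satisfies
$$d\,\mathrm{ADD}\le\Delta\le d\,\mathrm{ADD}+d. \tag{1}$$
The corresponding infima are $\Delta^*(\alpha,N)$ and $\Delta^\circ(\alpha,N)$. Since $P_\lambda(\tau<\lambda)=P_\infty(\tau<\lambda)$, we have
$$\mathrm{PFA}=\mathbb E_\infty e^{-d\tau}. \tag{2}$$

For a given $\lambda$, we may suppose that the observations taken from slot $\lambda$ onward are read in order from a sequence $Y_1,Y_2,\dots$. This sequence is i.i.d. $f_1$ under $P_\lambda$ and i.i.d. $f_0$ under $P_\infty$. Let $S_n=\sum_{i\le n}\log(f_1/f_0)(Y_i)$ be its log-likelihood ratio (LLR). If $F\ge0$ depends only on the randomization, the observations before $\lambda$, and $Y_1,\dots,Y_n$, then
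$$\mathbb E_\infty F\ge\mathbb E_\lambda[Fe^{-S_n}]. \tag{3}$$
Unless stated otherwise, $S_n$ has its post-change law. An LLR of the form $\infty-\infty$ is read as $-\infty$. We write
$$g(n)=\mathbb E(L-S_n)^+ .$$

Finally, let $\ell(x)=\log(1+x)$, and let $\ell_k$ be its $k$-fold iterate, with $\ell_0(x)=x$. Each $\ell_k$ is increasing and concave on $[0,\infty)$, and $\ell_{k+1}\le\ell_k$. Concavity and the inequality $\ell(x)\ge2x/(2+x)$ give
$$\ell_k(ax)\le a\,\ell_k(x)\quad(a\ge1),\qquad \ell_k(x)\ge\Big(\frac1x+\frac k2\Big)^{-1}. \tag{4}$$
The symbol $\lesssim$ means "at most an absolute constant times."

## III. Problems with Arbitrary Distributions

### A. Lower Bounds

Both kinds of observer will be compared with an ideal inspector. She checks without error at times $0=\sigma_0\le\sigma_1\le\dots\le\sigma_k$ and pays $v\ge0$ if the change comes after her last check. Her cost is
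$$I(\sigma_1,\dots,\sigma_k;v)=\sum_{j=1}^k\mathbb E[\sigma_j-\Theta;\ \sigma_{j-1}<\Theta\le\sigma_j]+ve^{-\sigma_k}.$$

**Lemma 1.** *The minimum of $I(\sigma_1,\dots,\sigma_k;v)$ is $\ell_k(v)$. It is attained when $\sigma_j-\sigma_{j-1}=\ell_{k-j+1}(v)$.*

*Proof.* By lack of memory, the cost equals $\sigma_1-1+e^{-\sigma_1}(1+y)$, where $y=I(\sigma_2-\sigma_1,\dots,\sigma_k-\sigma_1;v)$. For fixed $y$, the minimum over $\sigma_1$ is $\ell(y)$, attained at $\sigma_1=\ell(y)$. Induct on $k$. ∎

We call the minimizers the *ideal times for $(k,v)$*. The next lemma shows that one adaptive right can at best replace the cost by its logarithm.

**Lemma 2.** *For $A>0$, let $R_n$ be the infimum of $A\cdot\mathrm{PFA}+\Delta$ over strategies with $n$ rights. Then*
$$R_0\ge\ell(A),\qquad R_n\ge\ell(R_{n-1}),\qquad R_n\ge\mathbb E(\log A-S_n)^+-1 .$$
*In particular, for $\alpha\le1/2$ and $N\ge1$,*
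$$\Delta^*(\alpha,N)\ge\frac1{12N}. \tag{5}$$

*Proof.* See Appendix A. ∎

A fixed schedule gains a logarithm only from a whole group of observations.

**Lemma 3.** *Consider a fixed schedule with $\mathrm{PFA}\le\alpha$. For an integer $n\ge0$ and numbers $y\ge0$ and $T>0$, put $\eta=P(S_n>y)+\alpha e^{y+T}$.*

*(a) If $x\le T$ and at most $n$ scheduled slots lie in $[\lambda,x/d)$, then $P_\lambda(d\tau<x)\le\eta$.*

*(b) If at most $M'$ scheduled slots lie before $T/d$, and $i=\lfloor M'/(n+1)\rfloor$, then*
$$\Delta\ge(1-\eta)\,\ell_i(T/2)-e^{-T/2}.$$

*Proof.* See Appendix A. ∎

### B. The Exact Number of Sampling Rights

Two constructions give the upper bound. The first imitates a given adaptive strategy. It is effective unless $\alpha$ is extremely small.

**Proposition 1.** *For all $f_0,f_1,\rho,\alpha$ and all integers $k,N\ge1$,*
$$\Delta^\circ(\alpha,3kN)\lesssim\Delta^*(\alpha,N)+\frac1k+Le^{-k}+dN .$$

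*Proof.* See Appendix B. ∎

The second handles small $\alpha$ and produces the number $M_N$.

**Proposition 2.** *There is an absolute constant $L_0$ such that, for all $f_0,f_1,\rho$, all $N\ge1$ and all $L\ge\max\{L_0,N^8\}$,*
$$\Delta^\circ(\alpha,M_N)\lesssim\Delta^*(\alpha,N)+dN .$$

*Proof.* See Appendix C. ∎

**Theorem 1.** *There is an absolute constant $K$ such that, for all $f_0,f_1,\rho$, all $0<\alpha\le1/2$ and all $N\ge1$,*
$$\mathrm{ADD}^\circ\big(\alpha,\,N+\lfloor N^2/4\rfloor\big)\le K\big(\mathrm{ADD}^*(\alpha,N)+N\big).$$

*Proof.* By (1) and (5), it suffices to show that $\Delta^\circ(\alpha,M_N)\lesssim\Delta^*(\alpha,N)+1/N+dN$. By Proposition 2, we may assume $L<\max\{L_0,N^8\}$.

If $N\ge12$, apply Proposition 1 with $k=\lfloor N/12\rfloor$. Then $3kN\le M_N$ and $1/k+Le^{-k}\lesssim1/N$. If $N<12$, then $L$ is bounded, and stopping at slot $\lceil L/d\rceil$ without sampling is enough. ∎

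The number of rights in Theorem 1 cannot be reduced for any $N$.

**Theorem 2.** *Fix $N\ge1$ and $\rho\in(0,1)$. Let $m=\lceil N/2\rceil$ and $k=\lfloor N/2\rfloor$. Let the observations be binary, with*
$$f_0(1)=f_1(0)=\frac1{1+e^a},\qquad a=\frac{L-\log L}{m}.$$
*Then, for all sufficiently small $\alpha$,*
$$d\,\mathrm{ADD}^*(\alpha,N)\le4\,\ell_{k+1}(L)+O(1),\qquad d\,\mathrm{ADD}^\circ(\alpha,M_N-1)\ge\tfrac15\,\ell_k(L),$$
*where the $O(1)$ term is bounded in terms of $N$ and $\rho$.*

*Proof.* See Appendix D. ∎

Since $\ell_k(L)\to\infty$ and $\ell_{k+1}(L)=\log(1+\ell_k(L))$, the two theorems give the following characterization.

**Corollary 1.** *For integers $N\ge1$ and $M\ge0$,*
$$\sup_{f_0,f_1,\rho,\ \alpha\le1/2}\ \frac{\mathrm{ADD}^\circ(\alpha,M)}{\mathrm{ADD}^*(\alpha,N)+N}<\infty
\quad\Longleftrightarrow\quad M\ge N+\lfloor N^2/4\rfloor .$$

**Remark 1.** The additive term $N$ reflects the time needed to take a block of observations at one per slot. It does not grow with the mean change time $1/\rho$.

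**Remark 2.** In Theorem 2 the distributions depend on $\alpha$, and the ratio diverges slowly when $N$ is large. The next section shows that the quadratic order also occurs for fixed distributions, with $N$ of order $|\log\alpha|$.

## IV. Problems with Fixed Distributions

In this section $f_0$ and $f_1$ are fixed, and $D=D(f_1\|f_0)\in(0,\infty)$. No other moment condition is needed. We let $\alpha\to0$, with $\rho$ and the budget depending on $\alpha$. This rare-change regime differs from that of [3, Prop. 2], where $\rho$ is fixed.

### A. The Best Fixed Schedule

Let $\log^*L$ denote the least $j$ with $\ell_j(L)\le1$.

**Theorem 3.** *Let $\alpha\to0$ and $\rho M\to0$, and put $\beta=MD/L$.*

*(a) If $\beta\to\beta_0\in(0,1)$, then $\mathrm{ADD}^\circ(\alpha,M)\sim\mathrm{ADD}^*(\alpha,M)\sim(1-\beta_0)L/\rho$.*

*(b) If $\beta\to\beta_0\in(k,k+1)$ for an integer $k\ge1$, then $\mathrm{ADD}^\circ(\alpha,M)\sim\ell_k(L)/\rho$.*

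*(c) If $\beta/\log^*L\to\infty$ and $\log M=o(L)$, then $\mathrm{ADD}^\circ(\alpha,M)\sim2L/(\rho MD)$.*

*Proof.* See Appendix E. ∎

**Remark 3.** The schedule that attains (b) and (c) is explicit. It splits the budget into blocks of slightly more than $L/D$ consecutive slots and starts the blocks at the ideal times. It stops after the first block whose LLR exceeds a threshold, or at a deadline.

**Remark 4.** In case (b), every uniform schedule $\{\varsigma,2\varsigma,\dots,M\varsigma\}$ with $\mathrm{PFA}\le\alpha$ has
$$\rho\,\mathrm{ADD}\ge(1-o(1))\frac{\log L}{2\beta_0},$$
whatever its stopping rule. This is also proved in Appendix E. For $k\ge2$, uniform sampling therefore loses an unbounded factor even among fixed schedules.

### B. Comparison with Adaptive Sampling

Only the order of the adaptive delay is needed for the comparison.

**Proposition 3.** *If $\alpha\to0$, $\rho L^2\to0$ and $ND/L\to\beta_0\in(1,\infty)$, then $\mathrm{ADD}^*(\alpha,N)$ is of exact order $1/(\rho N)$.*

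*Proof.* See Appendix F. ∎

**Corollary 2.** *Under the assumptions of Proposition 3,*
$$\mathrm{ADD}^\circ(\alpha,M)=O\big(\mathrm{ADD}^*(\alpha,N)\big)\quad\Longleftrightarrow\quad\liminf M/N^2>0 .$$
*If also $\beta_0\in(k,k+1)$ for an integer $k$, then $\mathrm{ADD}^\circ(\alpha,N)/\mathrm{ADD}^*(\alpha,N)$ is of exact order $L\,\ell_k(L)$.*

*Proof.* For fixed $\delta>0$, Theorem 3(c) gives
$$\mathrm{ADD}^\circ(\alpha,\lceil\delta N^2\rceil)\sim\frac{2}{\delta\beta_0\rho N}.$$
The first claim follows from this, Proposition 3, and monotonicity in $M$. The second follows from Theorem 3(b) and Proposition 3. ∎

## V. Numerical Example

The following numbers are evaluations of the formulas, not simulations. The budgets $N=8,15,30$ used in [3] correspond to $M_N=24,71,255$.

For the Gaussian variance change at 0 dB in [3], $D\approx0.153$. At $\alpha=10^{-5}$, a block therefore has nominal length $L/D\approx75$. With three blocks, the schedule of Appendix E starts them at about $0.83/d$, $2.11/d$ and $4.71/d$. The gaps widen because a change that arrives after the last block is expensive.

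## VI. Conclusion

For $\alpha\le1/2$, exactly $N+\lfloor N^2/4\rfloor$ rights are needed in the worst case for a fixed schedule to match $N$ adaptive rights, up to a constant factor and $O(N)$ slots. For fixed distributions and rare changes, we obtained the first-order delay of the best fixed schedule in three budget ranges, and showed that the quadratic order persists.

We have not optimized $K$. It remains open whether $O(N^2)$ rights can achieve the factor one. Theorem 3 also leaves open the transitions at integer values of $\beta_0$.

## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For the first two bounds, we condition on the randomization and consider deterministic strategies. A strategy that stops at slot $t$ without sampling costs $I(dt;A)\ge\ell(A)$. This proves the first bound. Such a strategy also satisfies the second bound, because stopping at time zero shows that $R_{n-1}\le A$.

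Any other strategy of finite cost takes its first observation at a deterministic slot $t\le\tau$. On $\{\Theta\le dt\}$ it pays at least $dt-\Theta$. Given $\Theta>dt$, the variable $\Theta-dt$ is again exponential, and the observation is independent of the future. What remains is then a randomized strategy with $n-1$ rights. The total cost is at least $I(dt;R_{n-1})\ge\ell(R_{n-1})$.

For the third bound, (2) and (3) give, for each $\lambda$,
$$A\cdot\mathrm{PFA}+\mathbb E_\lambda[d\tau]\ge\mathbb E_\lambda\big[Ae^{-S_n-d\tau}+d\tau\big]\ge\mathbb E(\log A-S_n)^+ ,$$
where we used $e^u\ge u$. Average over $\lambda$ and use $\mathbb E[d\tau]\le\Delta+1$.

Finally, take $A=1/(N+1)$. By (4), $R_N\ge\ell_{N+1}(A)\ge2A/3$. Hence $\Delta^*(\alpha,N)\ge2A/3-A/2=A/6$, which gives (5). ∎

*Proof of Lemma 3.* By (2), $P_\infty(d\tau<x)\le\alpha e^T$. The event $\{d\tau<x\}$ involves at most $n$ observations from slot $\lambda$ onward. So (3) gives
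$$\alpha e^T\ge e^{-y}\big(P_\lambda(d\tau<x)-P(S_n>y)\big),$$
which is (a).

For (b), we may assume that $\eta\le1$ and that exactly $M'$ slots $t_1<\dots<t_{M'}$ lie before $T/d$. Put $\sigma_j=dt_{j(n+1)}$ for $1\le j\le i$, and $\sigma_{i+1}=T$. If $\sigma_{j-1}<\Theta\le\sigma_j$, at most $n$ scheduled slots lie in $[\Lambda,\sigma_j/d)$. By (a), $d\tau\ge\sigma_j$ with conditional probability at least $1-\eta$. Thus
$$\Delta\ge(1-\eta)\,I(\sigma_1,\dots,\sigma_{i+1};0).$$
With $v=e^{T/2}-1$, Lemma 1 gives
$$I(\sigma_1,\dots,\sigma_{i+1};0)\ge\ell_{i+1}(v)-ve^{-T}\ge\ell_i(T/2)-e^{-T/2}.\qquad∎$$

## Appendix B: Proof of Proposition 1

*Step 1: the schedule.* Let $h(x)=\min\{(1+x)^2/k,\,1\}$. This function is nondecreasing and 2-Lipschitz on $[0,\infty)$, and $\mathbb Eh(\Theta)\le5/k$. Put $J=3k$, $s_0=0$, and
$$s_j=s_{j-1}+N+\lceil h(ds_{j-1})/d\rceil,\qquad 1\le j\le J.$$
Let $C_j$ be the set of slots in $(s_{j-1},s_j]$, and let $w_j=d(s_j-s_{j-1})$. Then
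$$h(ds_{j-1})+dN\le w_j\le h(ds_{j-1})+2dN .$$
It follows that $w_{j+1}\le h(ds_{j-1})+2w_j+2dN\le4w_j$. Since $p_t$ is decreasing,
$$P(\Lambda\in C_{j+1})\le4P(\Lambda\in C_j). \tag{6}$$

Put $y_j=1+ds_j$. While $y_{j-1}<\sqrt k$, we have
$$\frac1{y_{j-1}}-\frac1{y_j}\ge\frac1{k+y_{j-1}}\ge\frac1{2k}.$$
Hence $y_{2k}\ge\sqrt k$, and $w_j\ge1$ for $j>2k$. Therefore $P(\Lambda>s_J)\le e^{-k}$.

The schedule consists of the blocks $\{s_j,\dots,s_j+N-1\}$ for $2\le j\le J$. It uses fewer than $3kN$ rights.

*Step 2: a virtual run.* Take an adaptive strategy with $N$ rights, alarm time $\tau$ and $\mathrm{PFA}\le\alpha$. Write $a_t=\mathbb E_t(\tau-t)^+$, so that its delay is $\mathrm{ADD}=\sum_tp_ta_t$. For $j<J$, let $u_j$ minimize $a_t$ over $C_j$, and put $u_J=\infty$.

Run this strategy on a virtual clock. Answer a request at a virtual slot $t<u_1$ with a simulated draw from $f_0$. Answer a request at $t\in[u_{j-1},u_j)$ with the first unused observation of block $j$. Let $\tau'$ be the virtual alarm time. Under $P_\infty$ it has the same law as $\tau$.

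Define the pointer $r(t)=0$ for $t<u_1$, and
$$r(t)=s_j+\#\{\text{requests in }[u_{j-1},t)\}\qquad\text{for }t\in[u_{j-1},u_j).$$
A request at $t\ge u_1$ is answered from the real slot $r(t)$. The pointer is nondecreasing, and $r(t)$ is determined by the virtual history before $t$. Also $r(t)\ge\min\{t,s_J\}$ for $t\ge u_1$.

Suppose $\Lambda=\lambda\le s_J$, and let $\Lambda'=\min\{t:r(t)\ge\lambda\}$. Then $\Lambda'\le u_{J-1}$ and $\Lambda'\le\max\{\lambda,u_1\}\le\lambda+s_1$. Requests before $\Lambda'$ receive fresh $f_0$ observations, and all other requests receive fresh $f_1$ observations. The event
$$\{\Lambda'=t\}=\{r(t-1)<\lambda\le r(t)\}$$
is determined before virtual slot $t$. Restricted to this event, the virtual run therefore has the law of a real run under $P_t$. Summing over $\lambda$ and $t$ gives
$$\mathbb E[(\tau'-\Lambda')^+;\Lambda\le s_J]=\sum_t\mathbb E_t[(\tau-t)^+\omega_t],\qquad
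\omega_t=\sum_{\lambda\le s_J}p_\lambda\mathbf 1\{r(t-1)<\lambda\le r(t)\}.$$

We bound the weights $\omega_t$ on every path.

- If $t$ is not one of the $u_j$, the pointer moves by at most one. A nonzero weight requires $u_1<t<u_{J-1}$, and then $r(t)\ge t$. So $\omega_t\le p_t$.
- If $t=u_j$ with $j\ge2$, then $\omega_t\le P(\Lambda\in C_{j+1})$.
- If $t=u_1$, then $\omega_t=P(\Lambda\in C_1\cup C_2)$.

By (6), $\omega_{u_j}\le5P(\Lambda\in C_j)$ for every $j<J$. The choice of $u_j$ now gives
$$\mathbb E[(\tau'-\Lambda')^+;\Lambda\le s_J]\le\sum_tp_ta_t+5\sum_{j<J}P(\Lambda\in C_j)\,a_{u_j}\le6\,\mathrm{ADD}.$$
Since $ds_1\le1/k+2dN$, we obtain
$$\mathbb E[(d\tau'-\Theta)^+;\Lambda\le s_J]\le6d\,\mathrm{ADD}+\frac1k+3dN. \tag{7}$$

*Step 3: the real alarm.* Put $\psi(0)=0$. Put $\psi(t)=s_{j+1}+N$ for $t\in C_j$ with $j<J$, and $\psi(t)=\max\{t,s_J+N\}$ for $t>s_{J-1}$. The virtual run up to $t$ can be computed by real slot $\psi(t)\ge t$. Hence $\psi(\tau')$ is a stopping time. By Step 1,
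$$d\psi(t)\le dt+5h(dt)+11dN .$$
Raise the real alarm at
$$\tau^\circ=\min\Big\{\psi(\tau'),\Big\lceil\frac{L+\log k}{d}\Big\rceil\Big\}+\Big\lceil\frac1{kd}\Big\rceil .$$
By (2), its PFA is at most $(\alpha+\alpha/k)e^{-1/k}\le\alpha$. Since $h(d\tau')\le h(\Theta)+2(d\tau'-\Theta)^+$,
$$(d\tau^\circ-\Theta)^+\le11(d\tau'-\Theta)^++5h(\Theta)+\frac1k+12dN .$$
On $\{\Lambda\le s_J\}$, combine this with (7). The event $\{\Lambda>s_J\}$ contributes at most $e^{-k}(L+\log k+1+2d)$. Taking the infimum over adaptive strategies completes the proof. ∎

## Appendix C: Proof of Proposition 2

All implied constants here are absolute, and $L_0$ is taken large enough for the numerical inequalities below. Let $m$ be the least $n\in\{1,\dots,N\}$ with $g(n)\le L^{1/4}$. If there is none, let $m=N$. In both cases $g(m-1)>L^{1/4}$, because $g(0)=L$. Put
$$k=N-m,\qquad W=g(m)+\log L .$$

*Step 1: the adaptive delay.* Apply Lemma 2 with $A=1/(\alpha L)$. It gives
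$$R_n\ge g(n)-\log L-1,\qquad R_n\le\Delta^*(\alpha,n)+1/L. \tag{8}$$
Thus $R_{m-1}\ge L^{1/5}$, and so $R_m\ge\frac15\log L$. It follows that $W\le R_m+2\log L+1\le16R_m$. By (4), Lemma 2 and (5),
$$\ell_k(W)\le16\,\ell_k(R_m)\le16R_N\lesssim\Delta^*(\alpha,N). \tag{9}$$

*Step 2: the schedule.* Let $\sigma_j$ be the ideal times for $(k,W)$, and let $s_j=\lceil\sigma_j/d\rceil$. For $1\le j\le k$, block $j$ consists of $m+1$ consecutive slots starting at $s_j$. These blocks may overlap. A final block of $m$ slots starts at $s_k+N+\lceil(\log L)/d\rceil$ and is disjoint from the others. The number of rights used is at most
$$k(m+1)+m=N+m(N-m)\le M_N .$$

Let $S'$ be the LLR of the final block, and put $z=(L+\log3-S')^+$. Stop at the earliest of the following times:

1. the end of a block $j\le k$ whose LLR is at least $L+\log L$;
2. $\lceil z/d\rceil$ slots after the end of the final block;
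3. slot $\lceil(L+\log3)/d\rceil$.

A likelihood ratio has mean at most one under $P_\infty$. Hence (2) gives $\mathrm{PFA}\le k\alpha/L+\alpha/3+\alpha/3\le\alpha$.

*Step 3: one extra observation makes a block reliable.* Suppose $k\ge1$, so that $g(m)\le L^{1/4}$ and $m+1\le N$. If $m+1$ numbers sum to less than $L+\log L$, deleting the largest leaves a sum below
$$\frac m{m+1}(L+\log L)\le L-\frac L{2(m+1)}.$$
A union bound over the deleted index and Markov's inequality give
$$\varphi:=P(S_{m+1}<L+\log L)\le\frac{2(m+1)^2g(m)}L\le2N^2L^{-3/4}.$$

*Step 4: the delay.* Suppose $\sigma_{j-1}<\Theta\le\sigma_j$ with $j\le k$. Then block $j$ and the final block are post-change and independent. The conditional mean of $(d\tau-\Theta)^+$ is at most
$$\sigma_j-\Theta+\varphi\,(\sigma_k+\log L+g(m)+\log3)+O(dN).$$
Here $\sigma_k\le kW$ and $W\le2L^{1/4}$. The term containing $\varphi$ is therefore $O(N^3L^{-1/2})=O(1/N)$.

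Now condition on $\Theta>\sigma_k$. With probability $1-1/L$ we have $\Theta\le\sigma_k+\log L$, and the final block is post-change. Otherwise we use the third stopping time. The conditional mean of $(d\tau-\Theta)^+$ is at most
$$\log L+g(m)+\log3+\frac{L+\log3}L+O(dN)\le W+3+O(dN). \tag{10}$$
Since $W\ge3$, Lemma 1 gives $\Delta\le2\ell_k(W)+O(1/N+dN)$. Now apply (9) and (5). ∎

## Appendix D: Proof of Theorem 2

Let $q=1/(1+e^a)$. Then $q$ is exponentially small in $L$, and $q^m\le\alpha L$. Each observation has LLR $\pm a$.

*The adaptive strategy.* Let $\sigma_j$ be the ideal times for $(k,4\log L)$, and let $s_j=\lceil\sigma_j/d\rceil$. These slots are distinct for small $\alpha$. Observe $s_1,\dots,s_k$ in turn until a 1 appears.

- If a 1 appears, observe the next $m$ slots and take no further observations. Stop if all $m$ are 1.
- If no 1 appears, observe $m$ consecutive slots starting at $\lceil(\sigma_k+\log L)/d\rceil$. If all are 1, stop $\lceil2(\log L)/d\rceil$ slots later.
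- In every case, stop no later than slot $\lceil2L/d\rceil$.

At most $k+m=N$ rights are used. By (2), for small $\alpha$,
$$\mathrm{PFA}\le kq^{m+1}+q^mL^{-2}+\alpha^2\le\alpha\,(kLq+1/L+\alpha)\le\alpha .$$

Call an observation *wrong* if it is a pre-change 1 or a post-change 0. Some observation is wrong with probability at most $Nq$, so this event contributes $o(1)$ to $\Delta$. Suppose that none is wrong.

If $\sigma_{j-1}<\Theta\le\sigma_j$, then $\tau\le s_j+m$. If $\sigma_k<\Theta\le\sigma_k+\log L$, then $d\tau-\Theta\le3\log L+O(1)$. The remaining event has probability $e^{-\sigma_k}/L$, and on it $d\tau\le2L+d$. By Lemma 1 and (4),
$$\Delta\le\ell_k(4\log L)+O(1)\le4\,\ell_{k+1}(L)+O(1).$$

*Fixed schedules.* We may assume that the schedule has exactly $M_N-1=k(m+1)+m-1$ slots. Let $x_0/d$ be its $k(m+1)$-th slot, with $x_0=0$ if $k=0$.

First suppose $x_0\ge\frac12\log L$, so that $k\ge1$. Apply Lemma 3(b) with $n=m$, $y=ma$ and $T=\frac12\log L$. Here $\eta=L^{-1/2}$, and fewer than $k(m+1)$ slots lie before $T/d$. By (4),
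$$\Delta\ge(1-L^{-1/2})\,\ell_{k-1}\big(\tfrac14\log L\big)-L^{-1/4}\ge\big(\tfrac14-o(1)\big)\ell_k(L).$$

Next suppose $x_0<\frac12\log L$. If $\Theta>x_0$, at most $m-1$ scheduled slots remain. Apply Lemma 3(a) with $n=m-1$, $y=(m-1)a$ and $x=T=L/(2m)$. Here $\eta\le e^{-L/(2m)}$. The event $\{x_0<\Theta\le x_0+1\}$ alone gives
$$\Delta\ge(1-\eta)(1-e^{-1})\,e^{-x_0}\Big(\frac L{2m}-x_0-1\Big).$$
For $k\ge1$ this is at least of order $\sqrt L$, which exceeds $\ell_k(L)$. For $k=0$ we have $m=1$ and $x_0=0$, and it exceeds $L/4$.

Thus $\Delta\ge(\frac14-o(1))\ell_k(L)$ uniformly over schedules. Since $d$ is fixed, (1) completes the proof. ∎

## Appendix E: Proofs of Theorem 3 and Remark 4

Here $\rho\to0$, so $d\sim\rho$. We have $\mathbb Ee^{-S_1}\le1$ and $\mathbb ES_1=D<\infty$. Hence $S_n/n\to D$ in mean. By Chernoff's bound, for each $D'<D$ there is $\gamma>0$ with
$$P(S_n\le nD')\le e^{-\gamma n}. \tag{11}$$

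*Part (a).* The inequalities (8) hold for every $n$. They give $\Delta^*(\alpha,M)\ge g(M)-\log L-2$. Conversely, use only the final block of Appendix C, with $k=0$ and $m=N=M$. The estimate (10) does not use $L\ge N^8$, and it gives
$$\Delta^\circ(\alpha,M)\le g(M)+\log L+3+O(dM).$$
Convergence in mean gives $g(M)/L\to1-\beta_0$, which proves (a).

*A lower bound for (b) and (c).* Fix a small $\varepsilon>0$. In Lemma 3 take
$$n=\lfloor(1-2\varepsilon)L/D\rfloor,\qquad y=(1-\varepsilon)L,\qquad T=\varepsilon L/2. \tag{12}$$
Then $\eta\to0$. With $i=\lfloor M/(n+1)\rfloor\le\beta/(1-2\varepsilon)$, we get
$$\Delta^\circ(\alpha,M)\ge(1-o(1))\,\ell_i(\varepsilon L/4)-e^{-\varepsilon L/4}. \tag{13}$$

*An upper bound for (b) and (c).* Let $b=\lceil(1+2\varepsilon)L/D\rceil$ and $i'=\lfloor M/b\rfloor$. Let $\sigma_j$ be the ideal times for $(i',L+1)$. Start a block of $b$ consecutive slots at each $\lceil\sigma_j/d\rceil$, $1\le j\le i'$. Stop at the end of the first block with LLR at least $L+\log(2i')$, and no later than slot $\lceil(L+\log2)/d\rceil$. By (2), $\mathrm{PFA}\le\alpha$.

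For small $\alpha$, the threshold is at most $(1+\varepsilon)L$ and $d\tau\le L+1$. By (11), a post-change block misses the threshold with probability at most $e^{-\gamma'L}$, for some $\gamma'>0$. Lemma 1 gives
$$\Delta^\circ(\alpha,M)\le\ell_{i'}(L+1)+(L+1)e^{-\gamma'L}+db. \tag{14}$$

*Part (b).* For small $\varepsilon$ we eventually have $i=i'=k$. For every fixed $c>0$ we have $\ell(cL)\sim\ell(L)$, so (4) gives $\ell_k(cL)\sim\ell_k(L)$. Also $db\le dM\to0$. Now use (13), (14) and (1).

*Part (c).* We have $\ell_j(1)\downarrow0$, and $1/\ell(x)-1/x\to1/2$ as $x\downarrow0$. Hence $j\,\ell_j(1)\to2$. It follows that
$$\ell_i(\varepsilon L/4)\ge\ell_i(1)\ge\frac{(2-o(1))(1-2\varepsilon)}\beta$$
and
$$\ell_{i'}(L+1)\le\Big(1+\frac1L\Big)\ell_{i'-\log^*L}(1)\le\frac{(2+o(1))(1+2\varepsilon)}\beta .$$
The error terms in (1), (13) and (14) are $o(1/\beta)$, because $\beta=e^{o(L)}$ and $db\beta=O(dM)\to0$. Let $\varepsilon\to0$.

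*Remark 4.* Use Lemma 3(a) with the parameters (12), and put $x_0=\frac12\log L$.

If $dM\varsigma\le x_0$, no scheduled slot remains when $\Theta>x_0$. The event $\{x_0<\Theta\le x_0+1\}$ then contributes at least a constant times $\varepsilon\sqrt L$ to $\Delta$.

Otherwise, at most $n$ scheduled slots lie before $x/d$, where $x=nx_0/M$. Then
$$\Delta\ge(1-\eta)\,\mathbb E(x-\Theta)^+\ge(1-o(1))(1-2\varepsilon)\frac{\log L}{2\beta_0}.$$
Again let $\varepsilon\to0$. ∎

## Appendix F: Proof of Proposition 3

Here $dN^2\to0$, so the lower bound follows from (1) and (5). In the upper bound, constants may depend on $f_0$, $f_1$ and $\beta_0$.

*The strategy.* Fix $\beta_1\in(1,\beta_0)$ and put $n_1=\lceil\beta_1L/D\rceil$. Let $k=\lfloor\delta N\rfloor$, with a small $\delta>0$ chosen below. Put
$$\sigma_j=2\log\frac{k+1}{k+1-j}\quad(0\le j\le k),\qquad\sigma_{k+1}=\infty,\qquad H=L+\log(2k).$$
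For $1\le j\le k$, start test $j$ at slot $\lceil\sigma_j/d\rceil$. It observes consecutive slots until its LLR is at most $0$ or at least $H$, and it raises the alarm in the second case. Sampling ends if the rights run out. Stop no later than slot $\lceil(L+\log2)/d\rceil$.

The tests do not overlap for small $\alpha$, since $\sigma_j-\sigma_{j-1}\ge2/(k+1)>d(N+1)$. By (2) and the maximal inequality for nonnegative supermartingales, $\mathrm{PFA}\le ke^{-H}+\alpha/2=\alpha$.

*The budget.* Let test $j$ read its pre-change and post-change observations from two separate i.i.d. sequences, with LLR walks $S^{0,j}$ and $S^{1,j}$. We take these for all $j\ge1$, independent of each other and of $\Theta$. Put
$$\xi_j=\min\{n\ge1:S_n^{0,j}\le0\},\qquad\zeta_j=\max\{n\ge0:S_n^{1,j}\le0\}.$$
Both $P(S_n^{0,j}>0)$ and $P(S_n^{1,j}\le0)$ are at most $(\int\sqrt{f_0f_1})^n$. So $\xi_j$ and $\zeta_j$ have geometric tails, and $\mathbb Ee^{\theta(\xi_j+\zeta_j)}\le2$ for some $\theta>0$.

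Let $G$ be the event that $\sum_{j\le k}(\xi_j+\zeta_j)\le N-n_1$ and $S_{n_1}^{1,j}\ge H$ for all $j\le k$. By Markov's inequality and (11),
$$P(G^c)\le2^ke^{-\theta(N-n_1)}+ke^{-\gamma n_1}.$$
This is exponentially small in $N$ once $\delta$ is small enough.

Test $j$ takes at most $\xi_j$ pre-change observations. On $G$ it takes at most $n_1$ post-change observations, and at most $\zeta_j$ of them if it ends without an alarm. Hence $N$ rights suffice on $G$.

*The delay.* On $G$, a test $j$ that starts at or after the change and has $\zeta_j=0$ raises the alarm. Since $D>0$, we have $P(\zeta_j=0)>0$.

Suppose $\sigma_{j-1}<\Theta\le\sigma_j$, where $1\le j\le k+1$, and put $i=k+2-j$. This event has probability $(2i-1)/(k+1)^2$. Let $\Gamma$ be the least $n\ge1$ with $\zeta_{j+n-1}=0$. It is geometric with a fixed parameter.

If $\Gamma\le i/2$, then $j+\Gamma-1\le k$, and on $G$,
$$d\tau-\Theta\le2\log\frac i{i-\Gamma}+dN\le\frac{4\Gamma}i+dN .$$
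In all cases $d\tau\le L+1$. Therefore
$$\Delta\le\sum_{i=1}^{k+1}\frac{2i}{(k+1)^2}\Big(\frac{4\,\mathbb E\Gamma}i+(L+1)P(\Gamma>i/2)\Big)+dN+(L+1)P(G^c).$$
The sum is $O(1/k+L/k^2)=O(1/N)$, and the last two terms are $o(1/N)$. ∎

## References

[1] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[2] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.*, vol. 49, 2005.

[3] J. Geng, E. Bayraktar and L. Lai, "Bayesian quickest change-point detection with sampling right constraints," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1309.5396.

[4] E. Bayraktar and R. Kravitz, "Quickest detection with discretely controlled observations," *Sequential Anal.*, vol. 34, 2015; arXiv:1212.4717.

[5] S. Dayanik, "Wiener disorder problem with observations at fixed discrete time epochs," *Math. Oper. Res.*, vol. 35, 2010.

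[6] D. Assaf, "A dynamic sampling approach for detecting a change in distribution," *Ann. Statist.*, vol. 16, pp. 236–253, 1988.

[7] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, vol. 17, pp. 793–800, 1989.

[8] B. Yakir, "Dynamic sampling policy for detecting a change in distribution, with a probability bound on false alarm," *Ann. Statist.*, vol. 24, pp. 2199–2214, 1996.

[9] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection with on-off observation control," *Sequential Anal.*, vol. 31, 2012; arXiv:1105.1361.

[10] V. Krishnamurthy, "When to look at a noisy Markov chain in sequential decision making if measurements are costly?" arXiv:1208.3291, 2012.

[11] Y.-F. Lo and M. R. Bloch, "Covert Bayesian quickest change detection," arXiv:2605.16140, 2026.

[12] R. E. Barlow, L. C. Hunter and F. Proschan, "Optimum checking procedures," *J. Soc. Indust. Appl. Math.*, vol. 11, pp. 1078–1095, 1963.

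[13] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[15] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Management Sci.*, vol. 21, pp. 256–260, 1974.
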